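# Exact Dominance and Minimaxity in Multivariate Mixed Linear Models with Unequal Replications

Claude

*Autonomous unpublished manuscript*

Kubokawa and Srivastava (1999) obtained exact dominance results for predictors of $p$-variate small area means in a normal mixed linear model with equal replications, and left unequal replications open. This paper treats that case with both covariance matrices unknown. The predictors considered correct the sample means by functions of the $m$ between-area and $n$ within-area residual contrasts.

Every dominance result of the balanced mixed model is carried over, area by area, when $m\ge p+2$ and enough within-area contrasts are available. For every design, the worst-case fraction of the gain of the best linear unbiased predictor that is lost is at least $\min(1,\rho_0)$, where $\rho_0=(p+1)(m+n)/\{m(n+p+1)\}$. If the ratio of the replication numbers is at most $\kappa$, and $m,n$ exceed a threshold depending only on $p$ and $\kappa$, an explicit predictor of the covariate-adjusted means attains this bound and is exactly minimax. For arbitrary designs and dimensions, the minimax value for the adjusted means is at most $\rho_0(1+C\rho_0^{1/11})$, with $C$ an absolute constant.

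*Key words and phrases:* Multivariate nested error regression, unbalanced design, small area estimation, empirical Bayes predictor, relative savings loss, minimaxity, ratio of covariance matrices.

*AMS subject classifications:* Primary 62C20, 62J07, Secondary 62C12, 62H12.

## 1 Introduction

The best linear unbiased predictor (BLUP) of a vector of small area means depends on two unknown covariance matrices. Estimating them costs part of the gain of the BLUP over the sample mean. With equal replications, Kubokawa and Srivastava (1999, 2002) reduced the study of this cost to the estimation of a ratio $\Delta$ of covariance matrices, extending Efron and Morris (1976). Their main results show that the best multiple $\widehat\Delta_0$ of the unbiased estimator is dominated by James-Stein, Stein and Efron-Morris type estimators, and that truncation gives further improvement. Related estimators of a mean matrix are given by Konno (1991), Tsukuma and Kubokawa (2007) and Yuasa and Kubokawa (2021).

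Sample sizes usually differ between areas. The between-area sum of squares is then not a Wishart matrix, and there is no single ratio to estimate. Kubokawa and Srivastava (1999, Section 7) considered exact dominance intractable in this case. Fuller and Harter (1987) and Ito and Kubokawa (2018) give large-sample approximations of the mean squared error, the latter for bounded dimension and bounded replications.

Improvement on the sample means alone can be obtained from weighted Stein rules; see Berger (1976) and, for matrix means, Shieh (1993). For univariate data with known unequal variances, Brown, Nie and Xie (2011) and Maruyama, Brown and George (2022) prove such improvement under the mixed model. These results do not determine how much of the gain of the BLUP can be guaranteed.

We answer the dominance question and study the best possible guarantee. Section 2 defines the class of predictors and the relative savings loss. In Section 3, all the mixed model dominance results of the balanced case are extended to unequal replications, for each area separately, under two conditions on the degrees of freedom. Section 4 shows that no predictor in the class has a worst-case relative savings loss below $\min(1,\rho_0)$, where $\rho_0$ is the constant loss of $\widehat\Delta_0$ in the balanced model.

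The main result is in Section 5. When the ratio of the replication numbers is bounded and $m,n$ are sufficiently large, a closed-form predictor of the covariate-adjusted means has relative savings loss at most $\rho_0$ at every parameter point. There is no remainder term, so imbalance does not change the minimax value. Section 6 removes all restrictions on the design and the dimension, at the price of a factor $1+C\rho_0^{1/11}$.

Several devices are borrowed. The relative savings loss is due to Efron and Morris (1973). Adding error contrasts to restore balance comes from exact testing (Khuri and Littell (1987), Öfversten (1993)). The estimating equation in Section 5 is a matrix form of the moment equation of Fay and Herriot (1979). Section 6 uses the standard one-step correction of an independent pilot estimator.

## 2 The Unbalanced Model and the Relative Savings Loss

Consider the model
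$$
y_{ij}=\beta b_{ij}+\alpha_i+\epsilon_{ij},\qquad i=1,\dots,k,\quad j=1,\dots,r_i. \tag{2.1}
$$
The $b_{ij}$ are known covariates, and the $\alpha_i\sim\mathcal N_p(0,\Sigma_A)$ and $\epsilon_{ij}\sim\mathcal N_p(0,\Sigma)$ are independent. The parameter $\omega=(\beta,\Sigma,\Sigma_A)$ is unknown, with $\Sigma,\Sigma_A>0$. Let $\overline Y$ and $\overline B$ have the area averages $\bar y_i$ and $\bar b_i$ as columns. We predict $\Theta=(\theta_1,\dots,\theta_k)$, where $\theta_i=\beta\bar b_i+\alpha_i$.

Let $q_1$ be the rank of the vectors $b_{ij}-\bar b_i$, let $q_2=\operatorname{rank}\overline B$, and assume that
$$
m=k-q_2\ge1,\qquad n=\sum_i r_i-k-q_1\ge1 .
$$
The within-area regression provides $n$ independent residual contrasts $w_1,\dots,w_n\sim\mathcal N_p(0,\Sigma)$, which are independent of $(\overline Y,\Theta)$. Put $S=\sum_i w_iw_i'$ and $D=\operatorname{diag}(1/r_i)$. Choose $Q=(\xi_1,\dots,\xi_m)$ with orthonormal columns such that
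$$
\overline BQ=0,\qquad Q'DQ=\operatorname{diag}(d_1,\dots,d_m),\qquad d_1\ge\dots\ge d_m .
$$
The between-area contrasts $z_j=\overline Y\xi_j$ are independent, and
$$
z_j\sim\mathcal N_p(0,V(d_j)),\qquad V(t)=\Sigma_A+t\Sigma .
$$
Write $B_j=\Sigma V(d_j)^{-1}$, $\tau(t)=\operatorname{tr}\Sigma V(t)^{-1}$ and $\|a\|^2=a'\Sigma^{-1}a$. The Euclidean and Frobenius norms are denoted by $|\cdot|$.

Throughout the paper, a predictor means a rule
$$
\widehat\Theta(g)=\overline Y-\sum_{j=1}^m g_j\xi_j'D, \tag{2.2}
$$
where the $g_j$ are arbitrary functions of $z_1,\dots,z_m,w_1,\dots,w_n$. The choice $g=0$ gives the sample means, and $g_j^B=B_jz_j$ gives the BLUP based on $\overline Y$. When $r_i\equiv r$, the choice $g_j=r\widehat\Delta z_j$ gives the predictors of Kubokawa and Srivastava (1999).

For $x\in\mathbb R^k$, put $c_j=\xi_j'Dx$. The conditional mean of $(\overline Y-\Theta)x$ given all the contrasts is $\sum_jc_jB_jz_j$. Hence
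$$
E\|(\widehat\Theta(g)-\Theta)x\|^2
=p\,x'Dx-\sum_jc_j^2\tau(d_j)+E\Big\|\sum_jc_j(g_j-B_jz_j)\Big\|^2. \tag{2.3}
$$
For a matrix $X$ with $X'DQ\ne0$, let $\mathcal M_X(g)$ be the sum of (2.3) over the columns of $X$. The *relative savings loss* in predicting $\Theta X$ is
$$
\mathrm{RSL}_X(g,\omega)=\frac{\mathcal M_X(g)-\mathcal M_X(g^B)}{\mathcal M_X(0)-\mathcal M_X(g^B)} .
$$
The choice $X=I$ gives the total risk. The choice $X=Q$ gives the risk for the covariate-adjusted means $\Theta QQ'$. The two relative losses agree if $q_2=0$ or if the replications are equal.

With $R_j=E\|g_j-B_jz_j\|^2$, we have
$$
\mathrm{RSL}_Q(g,\omega)=\frac{\sum_jd_j^2R_j}{\sum_jd_j^2\tau(d_j)} . \tag{2.4}
$$
If the errors $g_j-B_jz_j$ are mutually orthogonal, the same formula with $|D\xi_j|^2$ in place of $d_j^2$ gives $\mathrm{RSL}_I$.

We recall the balanced problem. One observes independent $S\sim\mathcal W_p(\Sigma,n)$ and $W\sim\mathcal W_p(\Sigma_2,m)$, with $\Sigma_2>\Sigma$, and estimates $\Delta=\Sigma\Sigma_2^{-1}$ under the risk
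$$
R^{m,n}(\widehat\Delta;\Sigma,\Sigma_2)=E\operatorname{tr}(\widehat\Delta-\Delta)'\Sigma^{-1}(\widehat\Delta-\Delta)W. \tag{2.5}
$$
For $m\ge p+2$, Section 2 of Kubokawa and Srivastava (1999) gives
$$
\widehat\Delta_0=\frac{m-p-1}{n+p+1}SW^{-1},\qquad R^{m,n}(\widehat\Delta_0;\Sigma,\Sigma_2)=m\rho_0\operatorname{tr}\Delta, \tag{2.6}
$$
where
$$
\rho_0=\rho_0(m,n)=1-\frac{n(m-p-1)}{m(n+p+1)}=\frac{(p+1)(m+n)}{m(n+p+1)} .
$$

We shall often use Chebyshev's association inequality: two functions of one variable have nonnegative covariance if they are monotone in the same direction, and nonpositive covariance if they are monotone in opposite directions.

## 3 Exact Dominance Results

### 3.1 Predictors based on balanced subproblems

Attach a separate within-area contrast $w_{(i)}$ to each index $i$ with $d_i<d_1$. Let $n_0$ be the number of contrasts left, and let $S_0$ be their matrix of sums of squares and products. Assume that
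$$
m\ge p+2,\qquad n_0\ge p. \tag{3.1}
$$
We show below that $n_0\ge k(\min_ir_i-1)-q_1$. The right-hand side has the form of the within-area degrees of freedom of a balanced design with the smallest replication number.

For each $j$, put $t_j=\max(d_j,d_{m-p-1})$ and $I_j=\{i:d_i\le t_j\}$. The set $I_j$ contains $j$ and has $m_j\ge p+2$ elements. Define
$$
z_{ij}=z_i+\sqrt{t_j-d_i}\;w_{(i)}\quad(i\in I_j),\qquad W_j=t_j^{-1}\sum_{i\in I_j}z_{ij}z_{ij}',
$$
where the added term is absent if $d_i=d_1$. Given estimators $\widehat\Delta$ for the balanced problems with degrees of freedom $(m_j,n_0)$, let $\widehat\Theta[\widehat\Delta]$ be the predictor (2.2) with
$$
g_j=t_j^{-1}\widehat\Delta(S_0,W_j)z_{jj}.
$$

**Proposition 1.** *Assume (3.1), and let $\widehat\Delta$ have finite risks (2.5). For every $x\in\mathbb R^k$,*
$$
E\|(\widehat\Theta[\widehat\Delta]-\Theta)x\|^2
=p\,x'Dx-\sum_j(\xi_j'Dx)^2\left\{\tau(t_j)-\frac{R^{m_j,n_0}(\widehat\Delta;\Sigma,\Sigma+\Sigma_A/t_j)}{t_jm_j}\right\}.
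$$
*For $\widehat\Delta=\widehat\Delta_0$, the expression in braces equals $\{1-\rho_0(m_j,n_0)\}\tau(t_j)>0$.*

**Corollary 1.** *Under (3.1), $\widehat\Theta[\widehat\Delta_0]$ dominates $\overline Y$. If $\widehat\Delta_1$ dominates $\widehat\Delta_2$ under (2.5) for each pair $(m_j,n_0)$, then $\widehat\Theta[\widehat\Delta_1]$ dominates $\widehat\Theta[\widehat\Delta_2]$ in total risk. In both comparisons, the risk does not increase for any single area or any linear combination of areas.*

This applies to the dominance results in Sections 3–5 of Kubokawa and Srivastava (1999), including those for the Stein type and truncated estimators. With equal replications no contrast is added, and their predictors are recovered.

### 3.2 Proofs

**Proof of Proposition 1.** The vectors $z_{ij}$, $i\in I_j$, are independent $\mathcal N_p(0,V(t_j))$ and are independent of $S_0$. Thus $(S_0,W_j)$ is a balanced problem with ratio $\Delta_j=t_j\Sigma V(t_j)^{-1}$. Given these vectors and $S_0$, the conditional mean of $B_jz_j$ is $t_j^{-1}\Delta_jz_{jj}$. Therefore
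$$
R_j=\tau(d_j)-\tau(t_j)+t_j^{-2}E\|(\widehat\Delta-\Delta_j)z_{jj}\|^2 .
$$
By exchangeability of the $z_{ij}$, the last term is $R^{m_j,n_0}/(t_jm_j)$.

Changing the signs of $z_j$ and $w_{(j)}$ together preserves the distribution. It changes the sign of $g_j-B_jz_j$ and leaves the other errors fixed. The cross terms in (2.3) therefore vanish, and the formula follows. The last assertion is (2.6). □

It remains to verify the bound on $n_0$. Let $k_0$ areas have the smallest replication number $r$. The vectors supported on these areas and annihilated by $\overline B$ form a space of dimension at least $k_0-q_2$. On this space $D$ acts as its largest eigenvalue $1/r$. So at most $m-(k_0-q_2)_+\le k-k_0$ of the $d_i$ are below $d_1$. The bound follows from $n\ge k(r-1)+(k-k_0)-q_1$.

## 4 A Lower Bound for the Relative Savings Loss

### 4.1 The bound and its consequences

**Proposition 2.** *For every design, every predictor (2.2) and every $X$ with $X'DQ\ne0$,*
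$$
\sup_\omega\mathrm{RSL}_X(g,\omega)\ge\min(1,\rho_0).
$$

Since $t\tau(t)$ is nondecreasing, $\tau(t_j)\ge(d_j/t_j)\tau(d_j)$ in Proposition 1. We obtain the following.

**Corollary 2.** *Under (3.1), a positive fraction of the gain of the BLUP can be guaranteed uniformly in $\omega$. This is impossible if $m\le p+1$. With equal replications and $m\ge p+2$, the estimator $\widehat\Delta_0$ and all estimators dominating it are minimax for the relative savings loss.*

For equal replications and known $\Sigma$, this minimax property goes back to Efron and Morris (1973, 1976).

### 4.2 Proof

If $m\le p$, append further independent $z_j$ with coefficients $c_j=0$. We may thus assume $m\ge p+1$, so that $l=m-p+1\ge2$.

Fix $\gamma\in(0,1)$. Let $\pi$ be the product measure under which $\Sigma^{-1}\sim\mathcal W_p(I,p+1+\gamma)$, $b\sim\mathcal N_{p-1}(0,I)$, and $\eta>0$ has the improper density $\eta^{\gamma/2-2}e^{-\eta/2}$. Then $E\Sigma=I/\gamma$, and $A=\int\eta\Sigma_{11}\,d\pi$ is finite. Let $\pi_\lambda$ be the restriction of $\pi$ to $\eta\ge1/\lambda$, with
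$$
\Sigma_A^{-1}=T'\begin{pmatrix}\eta&0\\0&I\end{pmatrix}T,\qquad
T=\begin{pmatrix}\lambda^{-1}&-\lambda^{-3/2}b'\\0&\lambda^{-2}I\end{pmatrix}.
$$
On this set $\lambda^2\operatorname{tr}\Sigma_A^{-1}\le\eta\{1+(|b|^2+p)/\lambda\}$. Since $\tau(d_j)\le\operatorname{tr}\Sigma\Sigma_A^{-1}$,
$$
\limsup_{\lambda\to\infty}\lambda^2\int\tau(d_j)\,d\pi_\lambda\le A. \tag{4.1}
$$

Write $Tz_j=(e_j,f_j')'$. Its covariance matrix is $C_j=\operatorname{diag}(\eta^{-1},I)+d_jT\Sigma T'$. Let $e=(e_1,\dots,e_m)'$, let $F$ have rows $f_j'$, and let the $l$ columns of $O=O(F)$ be an orthonormal basis of the null space of $F'$. Observing the $z_j$ is equivalent to observing $F$ and $e+\lambda^{1/2}Fb$. This in turn is equivalent to observing
$$
F,\qquad u=O'e,\qquad \hat b=b+\lambda^{-1/2}a,\quad\text{where } a=(F'F)^{-1}F'e .
$$

Use as coordinates the observed variables $(F,u,\hat b,w_1,\dots,w_n)$ and the unobserved variables $(\eta,\Sigma,a)$. As $\lambda\to\infty$, their joint density converges pointwise to that of the following model. Given $(\eta,\Sigma)$, the variables $e\sim\mathcal N_m(0,\eta^{-1}I)$, $F$, $\hat b$ and $w_i\sim\mathcal N_p(0,\Sigma)$ are independent, and $F$ and $\hat b$ have independent standard normal entries. Also, with $\iota=(1,0,\dots,0)'$,
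$$
\lambda B_jz_j=\lambda\Sigma T'C_j^{-1}(e_j,f_j')'\longrightarrow\eta e_j\Sigma\iota .
$$

For $c\in\mathbb R^m$, the lower limit of the Bayes risks for $\lambda\sum_jc_jB_jz_j$ is at least the Bayes risk for $\eta(c'e)\Sigma\iota$ in the limiting model. To see this, fix the observed variables and take minimizing actions along a subsequence realizing the lower limit. After a further extraction, the actions converge or tend to infinity. In either case, Fatou's lemma gives the inequality for the integral over the unobserved variables. A second application of Fatou's lemma integrates over the observed variables.

In the limiting model, $\Sigma$ and $(\eta,e)$ are independent a posteriori. The posterior means of $\Sigma^{-1}$, $\eta$ and $\eta e$ are
$$
\overline\Omega=(n+p+1+\gamma)(I+S)^{-1},\qquad
\bar\eta=\frac{l-2+\gamma}{1+|u|^2},\qquad \bar\eta\,Ou .
$$
By rotational invariance of $Ou$, the Bayes risk is
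$$
|c|^2\left\{A-\frac1m\,E(\iota'\overline\Omega^{-1}\iota)\int\bar\eta^2|u|^2\right\},
$$
where the integral is with respect to the joint measure of $(\eta,u)$.

We have $E(\iota'\overline\Omega^{-1}\iota)=(n+\gamma)/\{\gamma(n+p+1+\gamma)\}$ and $\int\bar\eta^2|u|^2=\int\eta\bar\eta|u|^2$. After the joint measure is weighted by $\eta$ and normalized, $\eta$ and $\eta|u|^2$ are independent $\chi^2_\gamma$ and $\chi^2_l$ variables. Then $|u|^2/(1+|u|^2)$ has mean $l/(l+\gamma)$, and the Bayes risk equals
$$
|c|^2A\left\{1-\frac{n+\gamma}{n+p+1+\gamma}\cdot\frac{l(l-2+\gamma)}{m(l+\gamma)}\right\}. \tag{4.2}
$$

Apply this with $c=Q'Dx$ for each column $x$ of $X$. By (2.3) and (4.1), the expression in braces in (4.2) is a lower bound for $\sup_\omega\mathrm{RSL}_X$. It tends to $\rho_0$ as $\gamma\downarrow0$. □

## 5 An Exactly Minimax Predictor

### 5.1 Construction and minimaxity

Suppose that $\max_ir_i/\min_ir_i\le\kappa$. Let $\bar d$ be the average of the $d_j$, and put
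$$
s_j=d_j/\bar d-1\in\mathcal I=[\kappa^{-1}-1,\ \kappa-1],\qquad v=m^{-1}\sum_js_j^2,\qquad N=\min(m,n).
$$
With $\Delta=\bar d\,\Sigma V(\bar d)^{-1}$, the BLUP uses the matrices $B_j=\bar d^{-1}(I+s_j\Delta)^{-1}\Delta$. We estimate them by taking one correction step towards a solution of the moment equation
$$
\sum_jB_jz_jz_j'=\frac{m-p-1}{n+p+1}S .
$$

Let $\widehat\Delta_0$ be given by (2.6) with $W=\bar d^{-1}\sum_jz_jz_j'$. For each $\kappa$, fix a smooth compactly supported function $\phi:\mathbb R\to[0,1]$ that equals one on $[0,1]$ and vanishes on $[1+\kappa^{-1},\infty)$. It acts on $\widehat\Delta_0$ through the eigenvalues. Define
$$
\widetilde\Delta=\phi(\widehat\Delta_0)\widehat\Delta_0,\qquad \widetilde K_j=(I+s_j\widetilde\Delta)^{-1},
$$
$$
\Gamma=\Big(\frac1m\sum_i\widetilde K_i\Big)^{-1}\Big\{\widehat\Delta_0-\bar d^{-1}\sum_i\widetilde K_i\widetilde\Delta z_iz_i'W^{-1}\Big\},
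$$
$$
g_j^M=\bar d^{-1}\widetilde K_j(\widetilde\Delta+\Gamma\widetilde K_j)z_j. \tag{5.1}
$$
The inverses exist because, for $s\in\mathcal I$, the matrices $I+s\widetilde\Delta$ are simultaneously diagonalizable with eigenvalues in $[\kappa^{-2},\kappa^2]$. With equal replications, (5.1) is the predictor based on $\widehat\Delta_0$.

**Proposition 3.** *There are positive constants $N_0$ and $c_0$, depending only on $p$ and $\kappa$, with the following property. For every design with $\max_ir_i/\min_ir_i\le\kappa$ and $N\ge N_0$, and for every $\omega$,*
$$
\mathrm{RSL}_Q(g^M,\omega)\le\rho_0-\frac{c_0\,v}{N}\operatorname{tr}\Delta . \tag{5.2}
$$
*If also $\sum_js_j^2\ge N_0q_2$, then $\mathrm{RSL}_I(g^M,\omega)\le\rho_0$ for every $\omega$.*

The last condition holds for large $m$ when the number of covariates is bounded and $v$ stays away from zero.

**Corollary 3.** *Under the conditions for (5.2), $g^M$ is minimax among the predictors (2.2), and*
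$$
\inf_g\sup_\omega\mathrm{RSL}_Q(g,\omega)=\frac{(p+1)(m+n)}{m(n+p+1)} .
$$
*If $\sum_js_j^2\ge N_0q_2$, the same is true for $\mathrm{RSL}_I$. If $v>0$, then $\widehat\Theta(g^M)$ has strictly smaller risk $\mathcal M_Q$ than $\widehat\Theta[\widehat\Delta_0]$ at every $\omega$, whenever the latter predictor is defined.*

The first two assertions combine Propositions 2 and 3. For the third, the proof of Proposition 1 shows that $\widehat\Theta[\widehat\Delta_0]$ has $R_j\ge\rho_0(m,n)\tau(d_j)$ for every $j$.

### 5.2 Proof

The margin in (5.2) disappears as $v\to0$ or $\Delta\to0$, so an ordinary expansion of the risk does not suffice. We subtract a balanced loss whose mean is known exactly. We then show that the remainder in the expansion of the difference contains both factors $v$ and $\operatorname{tr}\Delta$. In this proof, $c$ and $C$ denote positive constants depending only on $p$ and $\kappa$.

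**Step 1. Standardization.** By rescaling, we may take $\bar d=1$. The predictor is equivariant under nonsingular linear transformations. So we may take $\Sigma=I$ and $\Delta=\operatorname{diag}(\lambda_a)$, with $0<\lambda_a<1$. Put
$$
\delta=\operatorname{tr}\Delta,\qquad H=(\Delta/\delta)^{1/2}=\operatorname{diag}(h_a),\qquad K(s)=(I+s\delta H^2)^{-1}=\operatorname{diag}(k_a(s)).
$$
Then $\sum_ah_a^2=1$, and $z_j=\delta^{-1/2}H^{-1}K(s_j)^{-1/2}u_j$ for independent standard normal vectors $u_j$.

Let $P$ be the empirical distribution of the $s_j$, which has mean zero, and write $\langle\cdot\rangle$ for its expectation. Let $\mu$ be the matrix measure on $\mathcal I$ that puts mass $u_ju_j'/m$ at $s_j$. Set $U=\mu(\mathcal I)$ and $\overline S=(1-\rho_0)S/n$. Define successively
$$
\begin{aligned}
\overline W&=\int K^{-1/2}\,d\mu\,K^{-1/2},\\
G&=\phi(\delta\overline SH\overline W^{-1}H)\,\overline SH\overline W^{-1},\qquad
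\widetilde K(s)=(I+s\delta GH)^{-1},\\
Y&=\langle\widetilde K\rangle^{-1}\Big\{\overline SH-\int\widetilde KGK^{-1/2}\,d\mu\,K^{-1/2}\Big\}\overline W^{-1},\\
M(s)&=\widetilde K\{G+Y(I-s\delta H\widetilde KG)\}K^{-1/2}-HK^{1/2}.
\end{aligned} \tag{5.3}
$$
Substitution gives $\widetilde\Delta=\delta GH$, $\Gamma=\delta YH$ and $H\widetilde KH^{-1}=I-s\delta H\widetilde KG$. Hence
$$
g_j^M-B_jz_j=\delta^{1/2}M(s_j)u_j .
$$

The balanced counterpart of $M$ is $M_0=\overline SHU^{-1}-H$. By (2.6) and exchangeability, $E|M_0u_j|^2=\rho_0$. With $\psi(s)=(1+s)^2$, put
$$
\Psi=\int\psi\,\operatorname{tr}\{M\,d\mu\,M'-M_0\,d\mu\,M_0'\},\qquad T=\sum_ah_a^2\langle\psi k_a\rangle .
$$
We then have the exact identities
$$
\sum_jd_j^2R_j=m\delta\{\rho_0\langle\psi\rangle+E\Psi\},\qquad \sum_jd_j^2\tau(d_j)=m\delta T. \tag{5.4}
$$

**Step 2. Vanishing properties.** Keep $H$ fixed, and regard (5.3) as defining $M$ and $\Psi$ for general arguments $(\delta,\overline S,\mu,P)$. Here $\delta$ ranges from zero to its true value, $P$ is a probability measure with mean zero, and $\mu$ takes nonnegative definite values. Write
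$$
\zeta=(\overline S-I,\ U-I),\qquad \nu=\mu-UP,
$$
and let $P_0$ be the point mass at zero. The following properties are read from (5.3).

(a) If $\delta=0$, then $M\equiv M_0$ and $\Psi=0$.

(b) If $P=P_0$ and $\nu=0$, then $M(0)=M_0$ and $\Psi=0$.

(c) If $(\zeta,\nu)=0$, then $\overline W=I$, $G=H$, $\widetilde K=K$ and $Y=0$. So $M\equiv M_0=0$, and $\Psi$ and its first derivative in $(\zeta,\nu)$ vanish.

Let a dot denote the linear term in $(\zeta,\nu)$ at zero. The linear term of $\widetilde KG$ is $K\dot GK$. It follows that $\dot Y=\langle K\rangle^{-1}\Xi-\dot G$, where
$$
\Xi=(\overline S-I)H-H\int K^{1/2}(d\mu-I\,dP)K^{-1/2}.
$$
The term $\dot G$ cancels from $\dot M$, and
$$
\dot M=K\langle K\rangle^{-1}\Xi K^{1/2},\qquad \dot M_0=(\overline S-I)H-H(U-I).
$$
Thus the quadratic Taylor term of $\Psi$ is $\Psi_2=\langle\psi(|\dot M|^2-|\dot M_0|^2)\rangle$.

**Step 3. The quadratic term.** Let $\chi_{ab}$ equal 2 for $a=b$ and 1 otherwise. Put
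$$
\sigma_{ab}=E\{(\overline S-I)_{ab}\}^2=\chi_{ab}(1-\rho_0)^2/n+(\chi_{ab}-1)\rho_0^2 .
$$
Then
$$
E\Xi_{ab}^2=\sigma_{ab}h_b^2+\frac{\chi_{ab}}mh_a^2\langle k_a/k_b\rangle,\qquad
E|\dot M_0|^2=\rho_2:=\frac{p+1}m+\sum_a\sigma_{a1},
$$
and $|\rho_2-\rho_0|\le CN^{-2}$. Moreover,
$$
E\Psi_2=\sum_{a,b}\frac{\langle\psi k_a^2k_b\rangle}{\langle k_a\rangle^2}E\Xi_{ab}^2-\rho_2\langle\psi\rangle .
$$

On $\mathcal I$ we have $\kappa^{-1}\le k_a\le\kappa$. Since $\lambda_a\le1$, the function $(1+s)k_a(s)$ is nondecreasing and is at least $\kappa^{-1}$. Consequently $\psi k_ak_b$ is nondecreasing, $(\psi k_b)'\ge\kappa^{-1}$, and $k_a'\le-\kappa^{-2}\lambda_a$. The two derivative bounds show that the covariance of $\psi k_b$ and $k_a$ under $P$ is at most $-\kappa^{-3}\lambda_av$. Together with Chebyshev's inequality, this gives
$$
\frac{\langle\psi k_a^2k_b\rangle}{\langle k_a\rangle^2}\le\frac{\langle\psi k_ak_b\rangle}{\langle k_a\rangle}\le\langle\psi k_b\rangle-\kappa^{-4}\lambda_av .
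$$
Next apply Chebyshev's inequality to $\psi k_ak_b$ and $1/k_b$ under the probability measure proportional to $k_a\,dP$. We obtain
$$
\frac{\langle\psi k_a^2k_b\rangle\langle k_a/k_b\rangle}{\langle k_a\rangle^2}\le\frac{\langle\psi k_a^2\rangle}{\langle k_a\rangle}\le\langle\psi k_a\rangle-\kappa^{-4}\lambda_av .
$$
Among the negative terms, keep those with $a=b$. Since $\sum_a\lambda_ah_a^2\ge\delta/p$, for large $N$ we get
$$
E\Psi_2\le\rho_2(T-\langle\psi\rangle)-c\,\delta v/N. \tag{5.5}
$$
Finally, $T-\langle\psi\rangle=-\sum_ah_a^2\lambda_a\langle s\psi k_a\rangle$ and $\langle s\rangle=0$. Hence
$$
|T-\langle\psi\rangle|\le C\delta v. \tag{5.6}
$$

**Step 4. Bounds on derivatives and moments.** All measures below are carried by $\{0,s_1,\dots,s_m\}$. To obtain bounds free of $m$, we use the norm
$$
|\nu|_*=\sup\Big\{\Big|\int f\,d\nu\Big|:\ |f|,|f'|,|f''|\le1\text{ on }\mathcal I\Big\}.
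$$
In this norm, the derivatives of $M(s)$ and $\Psi$ in $(\delta,\overline S,\mu,P)$, up to order five, are bounded by a polynomial in
$$
|\overline S|,\quad|\overline S^{-1}|,\quad|U|,\quad|U^{-1}|,\quad|\overline W^{-1}| \tag{5.7}
$$
that depends only on $p$ and $\kappa$.

Indeed, the factor involving $\phi$ equals
$$
\overline S^{1/2}\phi(\delta\overline S^{1/2}H\overline W^{-1}H\overline S^{1/2})\overline S^{-1/2},
$$
and $\phi$ has bounded derivatives of all orders on symmetric matrices, by Fourier inversion. The matrices $\widetilde K$ and $\langle\widetilde K\rangle^{-1}$ are similar, through $\overline S^{1/2}$, to symmetric matrices with eigenvalues in $[\kappa^{-2},\kappa^2]$. The remaining operations are sums, products, the inverses in (5.7), and integrals of smooth functions of $s$. Differentiation with respect to a measure replaces that measure by its increment in one integral. The result is controlled by $|\cdot|_*$ and two derivatives in $s$ of the integrand.

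We use these bounds at two kinds of intermediate points, with $\delta$ between zero and its true value and $t,t'\in[0,1]$:
$$
(t\zeta,\ tt'\nu,\ P)\qquad\text{and}\qquad(t\zeta,\ 0,\ (1-t')P_0+t'P).
$$
At every such point, the quantities (5.7) have uniformly bounded moments of any prescribed order, once $N$ is large enough. Only the inverses need comment. The intermediate $\overline S$ and $U$ are convex combinations of the original ones with $I$. The intermediate $\overline W$ is bounded below by a convex combination of $I$, $\lambda_{\min}(U)I$ and a matrix $m^{-1}\sum_ja_ja_j'$. Here the $a_j$ are independent centered normal vectors with covariance matrices between $\kappa^{-1}I$ and $\kappa I$.

Split the last sum into blocks of a fixed length $L$, discarding an incomplete block. The density of a block is at most $\kappa^{pL}$ times that of $L$ independent $\mathcal N_p(0,\kappa I)$ vectors. For large fixed $L$, its smallest eigenvalue therefore has the required inverse moment. Concavity of the smallest eigenvalue and Jensen's inequality pass the bound to the average. The same argument covers $\overline S$ and $U$.

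We also have $|P-P_0|_*\le v/2$, and for each fixed $q\ge2$,
$$
(E|\zeta|^q)^{1/q}\le CN^{-1/2},\qquad (E|\nu|_*^q)^{1/q}\le C(v/m)^{1/2}. \tag{5.8}
$$
The first bound is standard. For the second, note that
$$
\int f\,d\nu=\frac1m\sum_j\{f(s_j)-\langle f\rangle\}(u_ju_j'-I).
$$
For a fixed $f$ with $|f(s)|\le|s|$, the Marcinkiewicz-Zygmund inequality bounds its $L^q$ norm by $C(v/m)^{1/2}$. A general $f$ has the Taylor representation
$$
f(s)=f(0)+f'(0)s+\int_{\mathcal I}f''(y)\ell_y(s)\,dy,\qquad|\ell_y(s)|\le|s|,
$$
where $\ell_y$ does not depend on $f$. Since $\nu$ annihilates constants, Minkowski's inequality gives (5.8).

**Step 5. The remainder.** Put $Z=\Psi-\Psi_2$, and expand in $\nu$:
$$
Z(\zeta,\nu)=Z(\zeta,0)+\partial_\nu Z(\zeta,0)[\nu]+\int_0^1(1-t')\,\partial_\nu^2Z(\zeta,t'\nu)[\nu,\nu]\,dt' .
$$
The middle term has mean zero, because $E(u_ju_j'\mid U,S)=U$ implies $E(\nu\mid\zeta)=0$.

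For the other terms we use Taylor's formula with integral remainder. Below, $\Lambda$ denotes an integral of the polynomial bounds of Step 4 over intermediate points, so its required moments are bounded.

By (a), (b) and (c), the first term vanishes at $\delta=0$, vanishes at $P=P_0$, and has no Taylor terms of degree below three in $\zeta$. Differentiate once in $\delta$, once along $P-P_0$ and three times in $\zeta$. This gives the bound $\Lambda\delta v|\zeta|^3$.

In the last term, $\partial_\nu^2Z$ vanishes at $\delta=0$ and at $(\zeta,\nu)=0$. This gives the bound $\Lambda\delta(|\zeta|+|\nu|_*)|\nu|_*^2$. By (5.8) and Hölder's inequality,
$$
|EZ|\le C\delta vN^{-3/2}. \tag{5.9}
$$

Combining (5.4), (5.5), (5.6) and (5.9), we find, for large $N$,
$$
\sum_jd_j^2\{R_j-\rho_0\tau(d_j)\}
\le m\delta^2v\,(-cN^{-1}+CN^{-3/2})
\le-\frac{c\,\delta^2}{2N}\sum_js_j^2 . \tag{5.10}
$$
Since $T\le\kappa^3$, this proves (5.2).

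**Step 6. The total risk.** The matrix multiplying $z_j$ in (5.1) is unchanged by sign changes of the $z_i$. The errors are therefore orthogonal, and $\mathrm{RSL}_I$ has the weights
$$
|D\xi_j|^2=d_j^2+|(I-QQ')D\xi_j|^2 .
$$
In the scale $\bar d=1$, the additional weights sum to at most $\kappa^2q_2$.

By (a) and (c), $|M(s_j)-M_0|\le\Lambda\delta(|\zeta|+|\nu|_*)$ and $|M(s_j)|+|M_0|\le\Lambda(|\zeta|+|\nu|_*)$. Hence $|R_j-\rho_0\delta|\le C\delta^2/N$. Since $|\tau(d_j)-\delta|\le C\delta^2$, the additional weights contribute at most $Cq_2\delta^2/N$ to the left side of (5.10). After $N_0$ is enlarged, the right side of (5.10) absorbs this whenever $\sum_js_j^2\ge N_0q_2$. □

## 6 Arbitrary Replications and Dimensions

### 6.1 A bound that is uniform over designs

The threshold in Proposition 3 depends on the dimension and on the ratio of the replication numbers. The constant in the next result depends on neither.

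**Proposition 4.** *There is an absolute constant $C$ such that, for all $p,m,n\ge1$ and all positive $d_1,\dots,d_m$,*
$$
\min(1,\rho_0)\le\inf_g\sup_\omega\mathrm{RSL}_Q(g,\omega)\le\rho_0\,(1+C\rho_0^{1/11}).
$$

**Corollary 4.** *If $p/\min(m,n)\to0$, the minimax value of $\mathrm{RSL}_Q$ is $\{1+o(1)\}(p+1)(1/m+1/n)$, uniformly over all replication numbers and covariates.*

### 6.2 Proof

The proof of Proposition 2 gives the lower bound for arbitrary positive $d_j$. For the upper bound, put
$$
\rho_1=(p+1)(1/m+1/n),\qquad\varepsilon=\rho_1^{1/11},\qquad f(t)=t^2\tau(t),\qquad T=\sum_jf(d_j).
$$
Constants in this proof are absolute. Until Step 4, assume $\varepsilon\le\varepsilon_0$ for a sufficiently small absolute $\varepsilon_0$. Then $N=\min(m,n)\ge(p+1)\varepsilon^{-11}$. Set
$$
l=\lceil\varepsilon m\rceil,\qquad h=\lceil\varepsilon N\rceil,\qquad t_+=d_l,\qquad t_-=\varepsilon^2t_+ .
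$$
Since $f(t)/t$ is nondecreasing,
$$
mf(t_-)\le\varepsilon^2mf(t_+)\le\varepsilon T. \tag{6.1}
$$
We first construct $g_j$ for the indices with $d_j\ge t_-$, so that
$$
\sum_{j:\,d_j\ge t_-}d_j^2R_j\le(1+C_1\varepsilon)\rho_1T. \tag{6.2}
$$

**Step 1. A pilot estimator.** Choose $h$ indices other than $j$ from $\{l,\dots,l+h\}$. Using $h$ within-area contrasts, raise the covariance matrices of these $z_i$ to $V(t_+)$, as in Section 3. Let $\widetilde M$ be the average of their outer products. Let $\widetilde\Sigma$ be the average of $w_iw_i'$ over $h$ further contrasts. The joint distribution of $(\widetilde M,\widetilde\Sigma)$ does not depend on $j$.

Let $t_*$ be the largest number in $[0,t_+]$ for which $\widetilde A=\widetilde M-t_*\widetilde\Sigma\ge0$, and put $\widetilde V(t)=\widetilde A+t\widetilde\Sigma$. Let $\eta\ge1$ be the smallest number such that
$$
\eta^{-1}V(t_+)\le\widetilde M\le\eta V(t_+),\qquad\eta^{-1}\Sigma\le\widetilde\Sigma\le\eta\Sigma .
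$$
Then $t_*\ge\eta^{-2}t_+$, and so
$$
\eta^{-1}V(t_-)-(\eta-\eta^{-1})t_+\Sigma\le\widetilde V(t_-)\le\eta V(t_-)+(\eta-\eta^{-3})t_+\Sigma .
$$
The matrix $t_+\Sigma$ is bounded by both $\varepsilon^{-2}V(t_-)$ and $\varepsilon^{-2}\eta\widetilde V(t_-)$. With $\vartheta=\eta\{1+2\varepsilon^{-2}(\eta^2-1)\}$, it follows that
$$
\vartheta^{-1}\Sigma\le\widetilde\Sigma\le\vartheta\Sigma,\qquad
\vartheta^{-1}V(t)\le\widetilde V(t)\le\vartheta V(t)\quad(t\ge t_-). \tag{6.3}
$$

The singular values of an $h\times p$ standard normal matrix lie in $[\sqrt h-\sqrt p-x,\ \sqrt h+\sqrt p+x]$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek (2001, Theorem II.13)). This controls $\eta$ when both standardized Wishart averages have smallest eigenvalue at least $1/4$. The complementary event has probability at most $4e^{-h/32}$. On that event, bound each inverse by its trace, which is a sum of $p$ variables distributed as $h/\chi^2_{h-p+1}$, and use the Cauchy-Schwarz inequality. We obtain
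$$
\{E(\eta-1)^{18}\}^{1/18}\le C\sqrt{p/h}\le C\varepsilon^5,\qquad
\{E(\vartheta-1)^6\}^{1/6}\le C\varepsilon^3. \tag{6.4}
$$

**Step 2. A correction and its bias.** Condition on the pilot, and choose coordinates in which $\widetilde\Sigma=I$ and $\widetilde A=\operatorname{diag}(\gamma_a)$. Put $k_a(t)=1/(\gamma_a+t)$, $\hat d_i=\max(d_i,t_-)$ and $J=\{l+h+1,\dots,m\}$. Let $\widehat\Sigma$ be the average of $w_iw_i'$ over the $n'=n-2h$ unused contrasts.

For $i\in J\setminus\{j\}$, let $\pi_i^{ab}$ be probability weights proportional to $k_a(\hat d_i)k_b(\hat d_i)$. Then
$$
(\widehat V_j)_{ab}=\sum_i\pi_i^{ab}\{z_{ia}z_{ib}+(d_j-d_i)\widehat\Sigma_{ab}\}
$$
defines a conditionally unbiased estimator of $V=V(d_j)$. Here $z_{ia}$ is the $a$th coordinate of $z_i$. With $\widetilde V=\widetilde V(d_j)$ and $\widetilde B_j=\widetilde\Sigma\widetilde V^{-1}$, define
$$
L=\widehat\Sigma-\widetilde B_j\widehat V_j,\qquad\widehat B_j=\widetilde B_j+L\widetilde V^{-1},\qquad g_j=\widehat B_jz_j .
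$$
Since $\widehat B_j$ is independent of $z_j$, we have $R_j=E|\Sigma^{-1/2}(\widehat B_j-B_j)V^{1/2}|^2$.

The conditional bias of $\widehat B_j$ is $(\widetilde B_j-B_j)(I-V\widetilde V^{-1})$. Put $F=\Sigma^{1/2}V^{-1/2}$, $P_1=\Sigma^{-1/2}\widetilde\Sigma\Sigma^{-1/2}$ and $P_2=V^{1/2}\widetilde V^{-1}V^{1/2}$. The standardized bias is $(P_1FP_2-F)(I-P_2)$. By (6.3), its squared norm is at most $(\vartheta^2-1)^2(\vartheta-1)^2\tau(d_j)$. By (6.4), the bias contributes at most $C\varepsilon^{12}T=C\varepsilon\rho_1T$ to (6.2).

**Step 3. The variance.** The entries of $L$ are
$$
L_{ab}=k_a(d_j)\Big\{\widehat\Sigma_{ab}\sum_i\pi_i^{ab}(\gamma_a+d_i)-\sum_i\pi_i^{ab}z_{ia}z_{ib}\Big\}.
$$
Let $\langle\cdot\rangle$ now denote the average over $\hat d_1,\dots,\hat d_m$, and put $m'=\#J-\varepsilon^{-4}$. Then $m'\ge(1-C\varepsilon)m$ and $n'\ge(1-C\varepsilon)n$.

The functions $k_a$ and $k_ak_b$ are decreasing, and they vary by a factor of at most $\varepsilon^{-4}$ on $[t_-,t_+]$. The set $J$ indexes the smallest $d_i$. Hence the sums of these functions over $\hat d_i$, $i\in J\setminus\{j\}$, are at least $m'\langle k_a\rangle$ and $m'\langle k_ak_b\rangle$. Chebyshev's inequality then gives
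$$
0\le\sum_i\pi_i^{ab}(\gamma_a+d_i)\le\frac{\sum_ik_b(\hat d_i)}{\sum_ik_a(\hat d_i)k_b(\hat d_i)}\le\frac m{m'\langle k_a\rangle}.
$$

For symmetric $M$, the variance $2\operatorname{tr}(MVMV)$ of a normal quadratic form is increasing in the covariance matrix $V$. We may therefore use (6.3) in the variances of the $L_{ab}$, as well as in the loss. With $\chi_{ab}$ as in Section 5, the conditional variance part of $R_j$ is at most
$$
\vartheta^4\sum_{a,b}\chi_{ab}\,k_a(d_j)^2k_b(d_j)\left\{\frac1{m'\langle k_ak_b\rangle}+\frac{m^2}{m'^2n'\langle k_a\rangle^2}\right\}.
$$
The pilot has the same distribution for every $j$, so these bounds can be summed under one expectation.

The functions $t^2k_a$ and $t^2k_ak_b$ are nondecreasing. By Chebyshev's inequality,
$$
\langle t^2k_a^2k_b\rangle\le\langle t^2k_a\rangle\langle k_ak_b\rangle,\qquad
\langle t^2k_a^2k_b\rangle\le\langle t^2k_ak_b\rangle\langle k_a\rangle\le\langle t^2k_b\rangle\langle k_a\rangle^2 .
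$$
By (6.3) and (6.1), $m\sum_a\langle t^2k_a\rangle\le\vartheta^2\sum_if(\hat d_i)\le\vartheta^2(1+\varepsilon)T$. The variance contribution to (6.2) is thus at most
$$
(p+1)\Big(\frac1{m'}+\frac{m^2}{m'^2n'}\Big)(1+\varepsilon)\,T\,E\vartheta^6\le(1+C\varepsilon)\rho_1T .
$$
This proves (6.2).

**Step 4. The remaining indices.** Decrease $\varepsilon_0$ so that $\varepsilon_0\le1/2$ and $C_1\varepsilon_0\le1$, and put $C_2=\varepsilon_0^{-11}$. We show by induction on $m$ that, for any positive $d_j$, some predictor has the ratio (2.4) at most $C_2\rho_1$ for all $\omega$. If $\varepsilon>\varepsilon_0$, the choice $g=0$ suffices. This covers $m=1$.

Otherwise, use the construction above for $d_j\ge t_-$. Let $m_-<m$ be the number of other indices. If $m_->0$, apply the induction hypothesis to their $z_j$, together with all $n$ within-area contrasts. By (6.1),
$$
\sum_{j:\,d_j<t_-}d_j^2R_j\le C_2(p+1)\Big(\frac1{m_-}+\frac1n\Big)m_-f(t_-)\le C_2\rho_1mf(t_-)\le C_2\varepsilon\rho_1T .
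$$
Adding (6.2) gives
$$
\mathrm{RSL}_Q\le\{1+(C_1+C_2)\varepsilon\}\rho_1\le(2+C_2/2)\rho_1\le C_2\rho_1, \tag{6.5}
$$
which completes the induction.

The first inequality in (6.5) gives the bound $\rho_1(1+C\rho_1^{1/11})$. For large $C$, the choice $g=0$ satisfies this bound when $\varepsilon>\varepsilon_0$. Finally, $\rho_0\ge\rho_1/(1+\rho_1)$, so $\rho_1\le\rho_0(1+2\rho_0)$ when $\rho_0\le1/2$. When $\rho_0>1/2$, the choice $g=0$ again suffices. □

## 7 Concluding Remarks

The constants $N_0$ and $C$ have not been evaluated, and the exponent $1/11$ has not been optimized. We have not determined whether the minimax value of $\mathrm{RSL}_Q$ equals $\rho_0$ for every multivariate design with $m\ge p+2$. Proposition 3 proves this above a threshold depending on $p$ and $\kappa$, and Proposition 4 bounds the possible gap in all other cases.

The predictors in Sections 3 and 6 depend on a choice of residual contrasts, although the stated risks and bounds do not. The predictor (5.1) uses the within-area data only through $S$.

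All risks in this paper average over the random effects, and no claim is made for fixed $\alpha_i$. As in the dominance results of Kubokawa and Srivastava (1999), the class (2.2) does not use the within-area estimator of $\beta$. Predictors that combine it with the between-area estimator are not covered by the lower bound.

## REFERENCES

Berger, J.O. (1976). Admissible minimax estimation of a multivariate normal mean with arbitrary quadratic loss. *Ann. Statist.*, **4**, 223-226.

Brown, L.D., Nie, H. and Xie, X. (2011). Ensemble minimax estimation for multivariate normal means. Manuscript, University of Pennsylvania.

Davidson, K.R. and Szarek, S.J. (2001). Local operator theory, random matrices and Banach spaces. In: *Handbook of the Geometry of Banach Spaces*, Vol. I, 317-366. North-Holland, Amsterdam.

Efron, B. and Morris, C. (1973). Stein's estimation rule and its competitors: An empirical Bayes approach. *J. Amer. Statist. Assoc.*, **68**, 117-130.

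Efron, B. and Morris, C. (1976). Multivariate empirical Bayes and estimation of covariance matrices. *Ann. Statist.*, **4**, 22-32.

Fay, R.E. and Herriot, R. (1979). Estimates of income for small places: An application of James-Stein procedures to census data. *J. Amer. Statist. Assoc.*, **74**, 269-277.

Fuller, W.A. and Harter, R.M. (1987). The multivariate components of variance model for small area estimation. In: *Small Area Statistics* (R. Platek et al., eds.). Wiley, New York.

Ito, T. and Kubokawa, T. (2018). Empirical best linear unbiased predictors in multivariate nested-error regression models. arXiv:1804.09940.

Khuri, A.I. and Littell, R.C. (1987). Exact tests for the main effects variance components in an unbalanced random two-way model. *Biometrics*, **43**, 545-560.

Konno, Y. (1991). On estimation of a matrix of normal means with unknown covariance matrix. *J. Multivariate Anal.*, **36**, 44-55.

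Kubokawa, T. and Srivastava, M.S. (1999). Prediction in multivariate mixed linear models with equal replications. Discussion Paper CIRJE-F-62, University of Tokyo.

Kubokawa, T. and Srivastava, M.S. (2002). Prediction in multivariate mixed linear models. Discussion Paper CIRJE-F-180, University of Tokyo.

Maruyama, Y., Brown, L.D. and George, E.I. (2022). Ensemble minimaxity of James-Stein estimators. arXiv:2206.10856.

Öfversten, J. (1993). Exact tests for variance components in unbalanced mixed linear models. *Biometrics*, **49**, 45-57.

Shieh, G. (1993). Empirical Bayes minimax estimators of matrix normal means for arbitrary quadratic loss and unknown covariance matrix. *Statist. Decisions*, **11**, 317-341.

Tsukuma, H. and Kubokawa, T. (2007). Methods for improvement in estimation of a normal mean matrix. *J. Multivariate Anal.*, **98**, 1592-1610.

Yuasa, R. and Kubokawa, T. (2021). Generalized Bayes estimators with closed forms for the normal mean and covariance matrices. arXiv:2108.06041.
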